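# Cutting Planes for Deep ReLU Networks via Linear Subspaces: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Cutting-plane methods need a convex search space. Zhang, Zhang and Pilanci obtain one for ReLU networks of any depth by proving that fitting binary labels is equivalent to a linear program. We give a short proof of this theorem using only linear algebra. The outputs of the linear program form a subspace, so one direction can be checked on a single neuron, and the other amounts to choosing a basis. The proof also weakens the hypothesis: as many neurons per layer as there are samples always suffice, whereas the original width requirement is exponential in the depth. We include a self-contained proof, from classical ideas, of the resulting geometric contraction of the feasible set.

## 1. Introduction

Deep neural networks are usually trained by local search, because the weights that fit a dataset form a nonconvex set. Convex reformulations offer another route. They list the ways in which a ReLU can switch on and off over the data, and assign separate variables to each possibility (Pilanci & Ergen, 2020).

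Cutting-plane methods are well suited to such reformulations. They maintain a convex set of candidates, test its center, and discard the candidates that the test rules out. Louche & Ralaivola (2015) used them for active learning of linear classifiers. Zhang, Zhang & Pilanci (2025) reached deep networks through a linear programming theorem, which is the foundation of their algorithms and convergence guarantees.

The only proof of that theorem known to us is the original one, which takes several pages of nested sums. In this work, we replace it with one observation and two short inductions. We then prove the contraction guarantee as well. Neither proof invokes a result of Zhang et al., and the second assumes neither Grünbaum's inequality nor the Brunn–Minkowski inequality.

## 2. Notation

The data matrix is $X\in\mathbb R^{N\times d}$ and the labels are $y\in\{\pm1\}^N$. We write $[n]=\{1,\dots,n\}$, and $\operatorname{col}(A)$ for the column space of $A$. Vector inequalities, the product $\odot$, the indicator $\mathbb 1\{\cdot\}$ and the ReLU $(z)_+$ are entrywise. A *convex body* is a compact convex set with nonempty interior.

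## 3. Preliminaries

**ReLU Networks and Activation Patterns.** Fix $n\ge1$ hidden layers of widths $m_1,\dots,m_n$, and put $m_0=d$. Weights $W_i\in\mathbb R^{m_{i-1}\times m_i}$ determine the feature matrices
$$H_0=X,\qquad H_i=(H_{i-1}W_i)_+\quad(i\in[n]).$$
With output weights $W_{n+1}\in\mathbb R^{m_n}$, the training problem is
$$\text{find } W_1,\dots,W_{n+1}\quad\text{s.t.}\quad y\odot (H_nW_{n+1})\ge1.\tag{1}$$

The *activation patterns* of layer $i$ are the matrices $\operatorname{diag}(\mathbb 1\{H_{i-1}w\ge0\})$, as $W_1,\dots,W_{i-1}$ and $w\in\mathbb R^{m_{i-1}}$ vary. List the distinct ones as $D^{(i)}_1,\dots,D^{(i)}_{P_i}$. For any diagonal $0/1$ matrix $D$ and any $z\in\mathbb R^N$,
$$(2D-I)z\ge0\quad\Longleftrightarrow\quad Dz=(z)_+.\tag{2}$$
Indeed, both sides say that $z_k\ge0$ where $D_{kk}=1$ and $z_k\le0$ where $D_{kk}=0$.

**The Proof by Expansion (Zhang et al., 2025).** To pass from a network to the linear program, the original proof expands the network over all paths of neurons. It splits the terms by the signs of the weights, then merges neurons with equal patterns layer by layer, checking that the constraints survive. For the converse, it regroups the nested sums and converts their multi-indices into positions in weight matrices.

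**The Proof by Subspaces (This Work).** We compare the output vectors in $\mathbb R^N$ that the two models can produce. Once the outputs of the linear program are known to be closed under linear combinations, no expansion, sign splitting, merging or index conversion is needed.

**Outline.** Section 4 states the linear programming theorem and Section 5 the contraction guarantee. Section 6 records the scope of the results. Appendix A discusses prior work, and Appendices B and C contain the proofs.

## 4. Key Observation: The Outputs of the Linear Program Form a Subspace

The idea is already visible with one hidden layer. Write $P=P_1$ and $D_j=D^{(1)}_j$.

**Theorem 4.1 (Two Layers).** *If $n=1$ and $m_1\ge\min\{N,2P\}$, then Problem (1) is feasible if and only if there are $u_j,u_j'\in\mathbb R^d$, $j\in[P]$, with*
$$y\odot\sum_{j=1}^PD_jX(u_j-u_j')\ge1,\qquad(2D_j-I)Xu_j\ge0,\qquad(2D_j-I)Xu_j'\ge0.$$

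*Proof.* This is the case $n=1$ of Theorem 4.2. ∎

Set the label constraint aside. The remaining constraints define a convex cone, so the outputs $\sum_jD_jX(u_j-u_j')$ form a convex cone too. Exchanging every $u_j$ with $u_j'$ negates the output. The cone of outputs is therefore a subspace.

The program for a deeper network repeats this construction. We define a parameter space $\Theta_i$, a linear map $g_i:\Theta_i\to\mathbb R^N$ and a set $K_i\subseteq\Theta_i$, starting from
$$\Theta_0=K_0=\mathbb R^d,\qquad g_0(u)=Xu.$$
An element of $\Theta_i$ is a tuple $\theta=(\theta_1,\theta_1',\dots,\theta_{P_i},\theta_{P_i}')$ of $2P_i$ blocks from $\Theta_{i-1}$, and
$$g_i(\theta)=\sum_{j=1}^{P_i}D^{(i)}_j\big(g_{i-1}(\theta_j)-g_{i-1}(\theta_j')\big).\tag{3}$$
The tuple belongs to $K_i$ when, for every $j\in[P_i]$,
$$\theta_j,\theta_j'\in K_{i-1},\qquad(2D^{(i)}_j-I)g_{i-1}(\theta_j)\ge0,\qquad(2D^{(i)}_j-I)g_{i-1}(\theta_j')\ge0.\tag{4}$$
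Thus $K_i$ is defined by finitely many homogeneous linear inequalities. The linear program is
$$\text{find }\theta\in K_n\quad\text{s.t.}\quad y\odot g_n(\theta)\ge1.\tag{5}$$

This is Problem (5) of Zhang et al., with the same variables and constraints. Their vectors $u^{c_n\cdots c_1}_{j_n\cdots j_1}$ are the innermost blocks of $\theta$. The index $j_i$ selects a pair of blocks at level $i$, and $c_{i-1}$ (or $c_n$ when $i=1$) selects a member of that pair. Their expression $\mathcal T(D^{(i)})$ is $g_i$ evaluated on the selected block of $\Theta_i$.

Put
$$M_i=\prod_{k=i}^n2P_k\quad(i\in[n]),\qquad M_{n+1}=1.$$

**Theorem 4.2 (Arbitrary Depth).** *If $m_i\ge\min\{N,M_i\}$ for every $i\in[n]$, then*
$$\{H_nW_{n+1}:W_1,\dots,W_{n+1}\}=g_n(K_n).$$
*In particular, every solution of Problem (1) gives a solution of Problem (5) with the same output on $X$, and conversely.*

*Proof.* See Appendix B.1. ∎

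Theorems 4.1 and 4.2 of Zhang et al. assume $m_i\ge M_i$, so both follow. Their requirement forces $m_1\ge2^n$, while $m_i=N$ meets ours at every depth. Because the two sets of outputs coincide, the label constraint may also be replaced by any other condition on the output, such as a regression tolerance. Appendix B.2 gives closed-form weights at the original widths.

## 5. Convergence Guarantees for Cutting-Plane Active Learning

By (3), the signed prediction $\ell(\theta)=y_k\,g_n(\theta)_k$ on sample $k$ is linear in $\theta$, at any depth. The active learning scheme maintains a convex body $\mathcal T$ of parameters. A queried sample cuts $\mathcal T$ by $\ell(\theta)\ge0$ and by that sample's rows of the constraints (4).

**Definition 5.1 (Active Cut).** The *center of gravity* $\theta_G$ of $\mathcal T$ is the mean of the uniform distribution on $\mathcal T$. A cut is *active* if $\ell(\theta_G)<0$, that is, if $\theta_G$ misclassifies the sample.

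**Theorem 5.2 (Contraction at the Center of Gravity).** *Let $\mathcal T\subset\mathbb R^p$ be a convex body, $\ell$ a linear function with $\ell(\theta_G)<0$, and $\mathcal C$ any polyhedron. Then $\mathcal T_1=\{\theta\in\mathcal T\cap\mathcal C:\ell(\theta)\ge0\}$ satisfies*
$$\operatorname{vol}(\mathcal T_1)<(1-1/e)\operatorname{vol}(\mathcal T).$$

*Proof.* See Appendix C. ∎

Taking $n=1$, with $\mathcal C$ given by the sample's activation constraints, yields Theorem 6.3 of Zhang et al. After $t\ge1$ cuts, each active at the center of the body being cut, less than a fraction $(1-1/e)^t$ of the initial volume remains.

## 6. Conclusion and Limitation

The linear programming theorem follows from closure under linear combinations and a choice of basis, at all depths at once and under a weaker width assumption.

Our claim of a simpler proof concerns this theorem. The proof of Theorem 5.2 assembles known arguments to make the guarantee self-contained, and we claim no new idea for it. The smaller width requirement does not make the linear program small, since it has $dM_1$ scalar variables. Finally, Theorem 5.2 controls volume, which alone does not control diameter. We make no claim about convergence of the individual predictors (Corollary 6.4 of Zhang et al.).

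## Appendix A. Prior Work

The closest work is Zhang et al. (2025). The program (5), its equivalence with (1) when $m_i\ge M_i$, and the application to active learning are theirs. Our contribution is the argument of Appendix B.1 and the weaker hypothesis it allows.

**Convex Neural Networks.** Identity (2) and the use of two constrained variables per pattern come from Pilanci & Ergen (2020). Ergen & Pilanci (2023) treat regularized deep parallel networks by duality, obtaining a different program. Mishkin et al. (2022) use differences of activation cones to relate two-layer ReLU models to unconstrained gated models. This is a precedent for Step 1 below.

**Width and Dimension.** Bounding the necessary width by the dimension of the span of the neurons is a familiar idea for one hidden layer; see Venturi et al. (2018). Step 3 applies it at each layer.

**Cuts through the Center of Gravity.** The constant $1/e$ is due to Grünbaum (1960), whose inequality Zhang et al. cite. Lemma C.1 is a case of the theorem of Prékopa (1973), proved by the classical level-set argument found in Brascamp & Lieb (1976). Lovász & Vempala (2007, Lemma 5.4) obtain the bound $1/e$ from a tangent to the logarithm of the distribution function. Averaging this logarithm is the Jensen argument of Fradelizi et al. (2025, Lemma 2.1).

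## Appendix B. Deferred Proofs in Section 4

### B.1. Proof of Theorem 4.2

Write $L_i=g_i(K_i)$, so that $L_0=\operatorname{col}(X)=\operatorname{col}(H_0)$. The three claims below are immediate for $i=0$, so take $i\in[n]$. Steps 2 and 3 use induction on $i$.

**Step 1: $L_i$ is a linear subspace.**

The set $K_i$ is a convex cone containing $0$ and $g_i$ is linear, so $L_i$ is closed under sums and nonnegative multiples. Exchanging every $\theta_j$ with $\theta_j'$ preserves (4) and negates (3), so $L_i=-L_i$.

**Step 2: $\operatorname{col}(H_i)\subseteq L_i$ for every choice of weights.**

A column of $H_i$ has the form $(z)_+$ with $z=H_{i-1}w$. By induction, $z=g_{i-1}(\eta)$ for some $\eta\in K_{i-1}$. By the definition of the patterns, $\operatorname{diag}(\mathbb 1\{z\ge0\})=D^{(i)}_j$ for some $j$. Set $\theta_j=\eta$ and set all other blocks to zero. Then $\theta\in K_i$ and $g_i(\theta)=(z)_+$. Hence $L_i$ contains every column of $H_i$, and by Step 1 it contains their span.

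**Step 3: if $S\subseteq L_i$ has at most $M_{i+1}$ elements, then $S\subseteq\operatorname{col}(H_i)$ for some $W_1,\dots,W_i$.**

By (2)–(4), each element of $S$ is a linear combination of $2P_i$ vectors $(z)_+$ with $z\in L_{i-1}$. Altogether this uses at most $2P_iM_{i+1}=M_i$ vectors of $\mathbb R^N$. Choose among them a basis $(z_1)_+,\dots,(z_r)_+$ of their span. Then
$$r\le\min\{N,M_i\}\le m_i.$$
Since $r\le M_i$, the induction hypothesis applies to $\{z_1,\dots,z_r\}$. It gives $W_1,\dots,W_{i-1}$ and vectors $w_1,\dots,w_r$ with $z_k=H_{i-1}w_k$. Take
$$W_i=[\,w_1\ \cdots\ w_r\ \ 0\ \cdots\ 0\,]\in\mathbb R^{m_{i-1}\times m_i}.$$
Every $(z_k)_+$ is now a column of $H_i$, so $S\subseteq\operatorname{col}(H_i)$.

Finally, take $i=n$. By Step 2, every network output lies in $L_n$. By Step 3 with $M_{n+1}=1$, every element of $L_n$ is a network output. ∎

### B.2. Explicit Weights

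This subsection is not needed for Theorem 4.2. It recovers the network that Zhang et al. build from $\theta\in K_n$ when $m_i\ge M_i$.

For $0\le i\le n$, the tuple $\theta$ consists of $M_{i+1}$ consecutive blocks lying in $K_i$. Let the columns of $Z_i$ be the values of $g_i$ on these blocks. Let the columns of $W_1$ be the innermost blocks, and for $i\in[n]$ put
$$W_{i+1}=I_{M_{i+1}}\otimes(1,-1,\dots,1,-1)^T\in\mathbb R^{M_i\times M_{i+1}}.$$
Then $Z_0=XW_1$, and (2)–(4) give $Z_i=(Z_{i-1})_+W_{i+1}$. The network therefore outputs $Z_n=g_n(\theta)$. Padding with zeros brings its widths to $m_i$. On a new input, it evaluates (3) with each masked term replaced by a ReLU, which is their prediction rule.

## Appendix C. Deferred Proofs in Section 5

### C.1. Integrating Out One Variable

A function $f\ge0$ is *log-concave* if $f((1-\lambda)v+\lambda w)\ge f(v)^{1-\lambda}f(w)^\lambda$ for all $v,w$ and all $0<\lambda<1$.

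**Lemma C.1.** *Let $f:\mathbb R^q\times\mathbb R\to[0,\infty)$ be bounded and log-concave, and suppose that for some $R$ we have $f(v,s)=0$ whenever $|s|>R$. Then $h(v)=\int f(v,s)\,ds$ is bounded and log-concave.*

*Proof.* Clearly $h\le2R\sup f$. Let $v=(1-\lambda)v_0+\lambda v_1$, where we may assume $h(v_0),h(v_1)>0$. Put $b_j=\sup_sf(v_j,s)$ and $b=b_0^{1-\lambda}b_1^\lambda$.

For $0<r<1$, the sets $J_j(r)=\{s:f(v_j,s)>rb_j\}$ are nonempty bounded intervals, and log-concavity gives
$$\{s:f(v,s)>rb\}\supseteq(1-\lambda)J_0(r)+\lambda J_1(r).$$
The interval on the right has length $(1-\lambda)|J_0(r)|+\lambda|J_1(r)|$. Also $\int_0^1|J_j(r)|\,dr=h(v_j)/b_j$. Integrating lengths over $r\in(0,1)$ and applying the weighted AM–GM inequality, we obtain
$$\frac{h(v)}b\ \ge\ (1-\lambda)\frac{h(v_0)}{b_0}+\lambda\frac{h(v_1)}{b_1}\ \ge\ \frac{h(v_0)^{1-\lambda}h(v_1)^\lambda}b.\qquad∎$$

### C.2. Proof of Theorem 5.2

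Let $\theta$ be uniform on $\mathcal T$, and put $Y=\ell(\theta)$ and $F(t)=\Pr(Y\le t)$. Since $\mathbb EY=\ell(\theta_G)<0$, the function $\ell$ is nonzero and its level sets have volume zero. Hence $F$ is continuous, $F(Y)$ is uniform on $(0,1)$, and
$$\operatorname{vol}(\mathcal T_1)\le(1-F(0))\operatorname{vol}(\mathcal T).$$
It suffices to show $F(0)>1/e$, and we may assume $F(0)<1$.

The set $\{(t,\theta):\theta\in\mathcal T,\ \ell(\theta)\le t\}$ is convex, so its indicator is log-concave. Since $\mathcal T$ is bounded, Lemma C.1 lets us integrate out the $p$ coordinates of $\theta$ in turn. By Fubini's theorem the result is $\operatorname{vol}(\mathcal T)F(t)$, so $F$ is log-concave.

We have $F(\mathbb EY)>0$ and $\mathbb EY<0$, so $\log F$ is finite near $0$. It therefore has a supporting line there:
$$\log F(t)\le\log F(0)+ct\qquad(t\in\mathbb R).$$
Taking $t>0$ large enough that $F(t)=1$ shows that $c>0$. Substituting $t=Y$ and taking expectations gives
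$$-1=\int_0^1\log u\,du=\mathbb E\log F(Y)\le\log F(0)+c\,\mathbb EY<\log F(0).$$
Thus $F(0)>1/e$. ∎
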